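\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SM}{\textsc{SoftModes}}
\newcommand{\ZM}{\textsc{SizeModes}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}

\title{Approximating the $k$-modes Objective: Size-Aware Soft Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-modes algorithm clusters categorical data by alternately assigning points to centers and rounding the symbol frequencies of each cluster to a new center. Gavva, Karthik C.\ S., and Punna made the rounding random (\SM) and asked whether some family of rounding functions yields a constant-factor approximation of the $k$-modes objective. We prove that none does: even from $k$-means++ seeds, every fixed family can remain a factor $\Omega(\log k)$ from optimal for $2^{\sqrt k}$ iterations. We then show that the desired guarantee can be attained if the rounding noise of a cluster is inversely proportional to its size and clusters that collapse are reseeded. On every dataset and from any seeds, the expected cost of the resulting algorithm falls geometrically to a constant multiple of the optimum. For $n$ points with $d$ attributes this takes $O(\log nd)$ iterations, or $O(\log\log k)$ iterations from $k$-means++ seeds. The algorithm never holds more than $k$ centers, evaluates no swaps, and rejects no step.
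\end{abstract}

\section{Introduction}

Much of the clustering done in practice uses one loop: send each point to its closest center, and then recompute each center from its points. For numerical data this is Lloyd's algorithm \cite{Llo82}. For categorical data it is the $k$-modes algorithm \cite{Hua98}, which tries to minimize the sum of the Hamming distances from the points to their closest centers. The loop has no approximation guarantee of its own. The familiar $O(\log k)$ guarantee belongs to the $k$-means++ seeding \cite{AV07}, and the known improvements to a constant come from a separate search over swaps of centers \cite{LS19,CGPR20}. In these analyses, the only property of the loop that matters is that it does not increase the cost.

Gavva, Karthik C.\ S., and Punna \cite{GKP22} proposed to improve the loop itself. In their algorithm \SM, each attribute of a new center is drawn from a distribution $\rho(\mathbf x)$, where $\mathbf x$ lists the frequencies of the symbols in the cluster and $\rho$ is a \emph{rounding function}. Their main example is $\rho(\mathbf x)_z\propto x_z^t$, which gives $k$-modes for $t=\infty$. They analyzed a planted model with two clusters, and their experiments suggested that random rounding helps the loop leave bad local minima. They asked whether a suitable family of rounding functions provably approximates the $k$-modes objective within a constant factor.

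Our first contribution is a negative answer to the question as it was posed.

\begin{theorem}[Informal statement of Theorem~\ref{thm:lower}]
For every family of rounding functions there are binary datasets of size $\mathrm{poly}(k)$ on which \SM, started from $k$-means++ seeds, has approximation ratio $\Omega(\log k)$ in each of its first $2^{\sqrt k}$ iterations, except with probability $2^{-\sqrt k}$.
\end{theorem}

To illustrate the obstacle, consider many pairs of adjacent points, with different pairs far apart. The points of some pairs are repeated many times, and those of the other pairs appear once. There are enough centers to give a second center to every heavy pair, but the seeding spends some of them on light pairs. A cluster made of copies of one point has the same frequencies however many copies there are. So a rounding function cannot tell a wasted center from a needed one.

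This suggests letting the rounding see the size of the cluster. Our main contribution is that the idea works on every dataset. Our algorithm, \ZM, differs from \SM\ in two main respects.
\begin{itemize}
\item In every other iteration, some randomly chosen clusters are rounded noisily. A cluster with $m$ points rounds about $T/m$ attributes with $t=0$, that is, by a coin toss. Here $T$ is a temperature, set as high as possible subject to a small expected increase in cost. The noise is placed on constant attributes appended to the data, which do not alter the objective.
\item A center is reseeded, by distance sampling, when its cluster shrinks to a tiny fraction of its previous size, and not only when it becomes empty.
\end{itemize}

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
There is an absolute constant $c>0$ such that, for every dataset, every $k$, and all seeds, the cost $\Phi_r$ after $2r$ iterations of \ZM\ satisfies
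\[
\E[\Phi_r]\le(1-c)^r\,\Phi_0+O(\OPT).
\]
\end{theorem}

Thus no configuration of high cost can hold the algorithm, and the guarantee is for its last iterate. The tuning of the temperature can also be dropped: with temperatures drawn at random in advance, the best of $(nd)^{o(1)}$ runs is a constant-factor approximation (Corollary~\ref{cor:main}).

The insight is that noise on $T/m$ attributes acts as a rent of about $T$, shared by the $m$ points of the cluster. A center that saves its points much less than $T$ loses them, and is reseeded where the cost is high. The proof has to overcome three difficulties. First, $\Omega(k)$ centers are perturbed at once, although only a few may be misplaced. We show that the harm is governed by the number of centers that are at risk, and not by $k$. Second, an optimal cluster may be split among many centers through ties, so that none of these centers looks redundant. Random noise undoes such splits. Third, a plurality vote with a narrow margin can move cost from a few optimal clusters to many without reducing it, which would defeat the reseeding. Soft rounding with a finite exponent $t$ prevents this.

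The constants in our proof are enormous. The result is asymptotic, and we report no experiments.

\subsection{Related Works}

The $k$-modes problem reduces to metric $k$-median at the loss of a factor of two \cite{He06}. Constant-factor approximations therefore follow from local search \cite{AGK04} or linear programming \cite{BGH26}, and for Euclidean clustering they are known even in a constant number of parallel rounds \cite{CJJ26}. We do not improve these ratios or running times. Our subject is what the alternating loop can achieve.

The closest positive results are those of Lattanzi and Sohler \cite{LS19} and Choo et al.\ \cite{CGPR20}. They obtain a constant factor for $k$-means by following $k$-means++ with $O(k\log\log k)$ and $\delta k$ local search steps respectively, for any fixed $\delta>0$. Each step samples a point, evaluates its exchange with each center, and keeps the best exchange if it lowers the cost. Conrads et al.\ \cite{CDK24} interleave these steps with Lloyd iterations and inherit the guarantee from the swaps. We know of no earlier worst-case constant-factor guarantee for a perturbed Lloyd-type loop on $k$ centers that accepts all of its steps.

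On the negative side, the $O(\log k)$ bound for the seeding is tight \cite{AV07}, even with overwhelming probability \cite{BR13,BJA16}; see \cite{KN26,Red26} for recent sharp bounds. Our Lemma~\ref{lem:seed} is a result of this kind. The new point in Theorem~\ref{thm:lower} is that no rounding family repairs the seeds.

The ingredients of \ZM\ have precedents. Noise is added to the centers in stochastic relaxation \cite{ZVG92}, and small clusters are penalized in entropy-constrained quantization \cite{CLG89}. Starved components are pruned in \cite{DS07}, and centers of low utility are relocated in breathing $k$-means \cite{Fri20}. Our analysis borrows the counting of lonely centers from local search \cite{AGK04,KMN04,LS19}, random shifts from low-diameter decompositions \cite{MPX13}, a sampling estimate from \cite{AV07}, and batch sampling from \cite{BMV12}.

\section{Size-Aware Soft Rounding Algorithm (\ZM)}\label{sec:alg}

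The dataset $X$ is a multiset of $n$ points with $d$ categorical attributes, and $2\le k\le n$. We write $d(\cdot,\cdot)$ for the Hamming distance, $d(x,C)=\min_{c\in C}d(x,c)$, and $\cost(Y,C)=\sum_{x\in Y}d(x,C)$. The minimum of $\cost(X,C)$ over all choices of $k$ centers is $\OPT$. A \emph{mode} of $Y$ has a most frequent symbol of $Y$ in each attribute, and so minimizes $\cost(Y,c)$. The cost of a partition is the total cost of its clusters with respect to their modes.

A \emph{$D^1$ sample} with respect to $C$ is a point $x\in X$ drawn with probability proportional to $d(x,C)$, or an arbitrary data point if $\cost(X,C)=0$. In \emph{$D^1$ seeding}, the first seed is a uniformly random data point and each later seed is a $D^1$ sample with respect to the earlier ones. This is $k$-means++ seeding for the Hamming metric.

\paragraph{Rounding functions.} Following \cite{GKP22}, a rounding function maps probability vectors to probability vectors so that $x_z\ge x_{z'}$ implies $\rho(\mathbf x)_z\ge\rho(\mathbf x)_{z'}$. A family has one such function for each alphabet size. An iteration of \SM\ assigns each point to a closest center, and then draws each attribute of each center independently from $\rho(\mathbf x)$, where $\mathbf x$ is the frequency vector of that attribute in the cluster. \emph{Rounding with exponent $t$} uses
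\[
\rho_t(\mathbf x)_z=\frac{x_z^t}{\sum_{z'}x_{z'}^t}.
\]
Exponent $\infty$ returns a mode. Exponent $0$, with $0^0=1$, returns a uniformly random symbol.

\paragraph{Constants.} We fix $f=1/20$, $p=10^{-8}$, a sufficiently large absolute constant $t_0$, and $\eps=10^{-9}/t_0$.

\paragraph{Size-aware rounding.} Append $2nd$ binary attributes, called \emph{blanks}, on which every data point is $0$. A center with $\pi$ ones among its blanks is farther by $\pi$ from every data point. We call $\pi$ its \emph{handicap} and record it separately, so the blanks need not be stored. The notation $d$ and $d(\cdot,\cdot)$ continues to refer to the original attributes.

The noise is controlled by a \emph{setting} $(T,\theta)$. Independently for each $i\in[k]$, index $i$ is \emph{hot} with probability $f$ and \emph{cold} otherwise. If $i$ is hot and its cluster has $m_i>0$ points, let $T_i=2T$ with probability $\theta$ and $T_i=T$ otherwise. Draw $\ell_i$ uniformly from $\{0,\dots,\lfloor T_i/m_i\rfloor\}$, and round $\ell_i$ blanks with exponent $0$. All other attributes are rounded with exponent $\infty$. The center is therefore a mode, with a handicap $\pi_i$ that is $\mathrm{Bin}(\ell_i,1/2)$ if $i$ is hot and $0$ if $i$ is cold.

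Algorithm~\ref{alg} describes one \emph{round}, which consists of two iterations. Its assignments break ties in favor of the smallest index, rather than at random as in \cite{GKP22}, so that identical points stay together.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwIn{Dataset $X$ and $k$ centers, of cost $\Phi$}
\KwOut{$k$ centers, of cost $\Phi'$}
Assign each point to its closest center, forming $P_1,\dots,P_k$. Let $m_i=|P_i|$\;
Let $c_i$ be a mode of $P_i$ for each nonempty $P_i$, and let $C$ be the set of these modes\;
Choose a setting $(T,\theta)$ and draw the handicaps $\pi_i$\;
Assign each point $x$ to the index minimizing $d(x,c_i)+\pi_i$, forming $Q_1,\dots,Q_k$\;
Let $t=t_0$ with probability $p$, and $t=\infty$ otherwise\;
For each $i$ with $|Q_i|>\eps m_i$, round $Q_i$ with exponent $t$ to a center $c_i'$. Let $C'$ be the set of these centers\;
Replace the other centers by independent $D^1$ samples with respect to $C'$\;
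\caption{One round of \ZM}\label{alg}
\end{algorithm}

Index $i$ is \emph{active} if $m_i>0$, and only active indices take part in line 4. It \emph{survives} if $|Q_i|>\eps m_i$ and \emph{collapses} otherwise. In particular, inactive indices collapse. Some index survives, since $\sum_i|Q_i|=\sum_i m_i=n$.

\paragraph{Choice of the setting.} Let $\HH$ be the list of pairs $(T,\theta)$ in which $T\in[\eps/(4k),\,nd]$ is an integer power of two and $\theta\in\{0\}\cup\{2^{-q}:q=0,1,\dots,\lceil\log_2k\rceil\}$. We order it by increasing $T$, and then by increasing $\theta$. It has $O(\log(nd)\log k)$ entries. Let
\[
M=\sum_{i\text{ active}}\cost(Q_i,c_i)
\]
be the cost of the noisy assignment, with the handicaps not counted. Line 3 uses the following rule.
\begin{quote}
If $\cost(X,C)\le 2\Phi/3$, choose the first setting in $\HH$. Otherwise choose the last setting for which $\E[M]\le(1+11\eps)\Phi$, where the expectation is over the handicaps.
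\end{quote}
The first setting has $2T<1$, so all its handicaps vanish and $M=\cost(X,C)\le\Phi$. Hence the rule is well defined. It can be evaluated in polynomial time, because $\Pr[x\in Q_i]$ is a sum, over the at most $2nd+1$ values of $\pi_i$, of products of tail probabilities of the other handicaps.

\section{Theoretical Performance of Fixed Rounding Families}\label{sec:lower}

In this section we show that no fixed family improves on the order of the seeding guarantee. The description of \SM\ in \cite{GKP22} does not cover empty clusters, so we allow several conventions. After an assignment, the algorithm \emph{discards} the centers of all empty clusters, and it may discard the center of any cluster that has become smaller. The remaining clusters are rounded. The discarded centers are either dropped or replaced by
\begin{enumerate}
\item[(a)] independent uniformly random data points,
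\item[(b)] independent $D^1$ samples with respect to the rounded centers, or
\item[(c)] successive $D^1$ samples with respect to the rounded centers and the earlier replacements.
\end{enumerate}
Ties may be broken in any way.

\begin{theorem}\label{thm:lower}
Fix a family of rounding functions and one of the conventions above. For every sufficiently large integer $W$ and $k=3W^2$, there is a binary dataset with $n,d\le\mathrm{poly}(k)$ and $\OPT>0$ for which the following holds. With probability at least $1-2^{-\sqrt k}$, each of the first $2^{\sqrt k}$ partitions formed by \SM\ from $D^1$ seeds has cost at least $\frac{\ln k}{30}\OPT$.
\end{theorem}

\paragraph{The dataset.} Let $h=W^2$. There are $2h$ pairs of points, and each pair has its own block of $h^3+1$ attributes. One point of the pair is the indicator vector of the block, and the other is the indicator vector of the block without its last attribute. The distance within a pair is $1$, and distances between pairs are at least $2h^3$. In $h$ \emph{heavy} pairs both points have multiplicity $W$. In the $h$ \emph{light} pairs both have multiplicity $1$. This uses $d_0\le4h^4$ attributes. Finally, with $D=h^{10}$, append $D$ attributes that are always $0$ and $D$ that are always $1$.

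Two centers in each heavy pair and one in each light pair give $\OPT\le h$. Also $\OPT>0$, since there are $4h>k$ distinct points. Call a partition \emph{bad} if its cost is at least $h\ln h/25$. For large $W$, this is at least $\frac{\ln k}{30}\OPT$. A partition in which some cluster meets two pairs costs at least $2h^3$, and so is bad.

\begin{lemma}\label{lem:seed}
Run $D^1$ seeding from an arbitrary first data point. With probability $1-e^{-\Omega(W\log W)}$, the $k$ seeds hit every pair, and the closest-center partition of every nonempty prefix of the seeds is bad.
\end{lemma}

\begin{proof}
The seeds are distinct points. Call a draw a \emph{repeat} if it lands in a pair that was already hit. While some pair has not been hit, a draw is a repeat with probability at most $h(W+1)/(4h^3)\le1/h$. So the probability of $h/2$ or more such early repeats is at most $2^kh^{-h/2}$. Outside this event, all pairs have been hit while at least $h/2$ draws remain. Condition on the history up to that moment.

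Suppose that $r$ draws remain and that $J$ light pairs have been hit twice. There have been $h-r$ repeats, so $r+J$ heavy pairs have been hit only once. Let $J^*=\lceil W\ln h/25\rceil$, which is at least $W$ for large $W$. If $J<J^*\le r\le h/2$, the next draw lands in a light pair with probability
\[
\frac{h-J}{h-J+(r+J)W}\ge\frac{h}{h+4rW}\ge\frac{W}{5r}.
\]
The sum of these bounds over $J^*\le r\le h/2$ is $(\frac1{10}-o(1))W\ln h\ge2J^*$. Couple the draws with independent Bernoulli variables until $J$ reaches $J^*$. By the Chernoff bound, it does reach $J^*$, except with probability $e^{-\Omega(J^*)}$. In that case at least $J^*$ heavy pairs end with a single seed.

If a prefix misses a pair, a point of that pair shares a cluster with a seed from another pair. If it hits every pair, then at least $J^*$ heavy pairs each form one cluster, of cost $W$. In both cases the partition is bad.
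\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first partition is covered by Lemma~\ref{lem:seed}. For $z\in\{0,1\}$, let $\eta_z$ be the probability that an attribute on which a cluster is unanimously $z$ is rounded to $1-z$. By the definition of a rounding function, $\eta_z\le1/2$. We distinguish two cases.

\medskip\noindent
Case 1: $\eta_0=\eta_1=0$.

On the event of Lemma~\ref{lem:seed}, each cluster of the first partition is a whole pair or consists of all copies of one point. In the first case it is rounded to one of the two points of the pair, and in the second case to the point itself. The next partition is therefore the same, and no center is discarded. By induction, the partition never changes.

\medskip\noindent
Case 2: $\eta_0+\eta_1>0$.

Define the \emph{noise} of a rounded center as the number of constant attributes on which it differs from the data. Given the past, the noises are independent and distributed as $\mathrm{Bin}(D,\eta_0)+\mathrm{Bin}(D,\eta_1)$. Each takes any given value with probability $O(D^{-1/2})$, and is at most $d_0$ with probability $e^{-\Omega(D)}$. The implied constants depend on the family. We show that, given the past, the next partition is bad with probability $1-e^{-\Omega(W\log W)}$.

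Suppose first that no center is replaced. A center receives points only if its noise is within $d_0$ of the smallest noise. A partition that is not bad has at least $2h$ nonempty clusters. This has probability at most
\[
k\,2^k\cdot O(d_0/\sqrt D)^{2h-1}=e^{-\Omega(h\log h)}.
\]

Suppose now that some center is replaced. Except with probability $ke^{-\Omega(D)}$, every noise exceeds $d_0$. Each data point is then closer to all data points than to any rounded center, so only the replacements receive points. Under (c), the replacements form a prefix of a $D^1$ seeding with some first point, and Lemma~\ref{lem:seed} applies. Under (a) or (b), a replacement is any given member of the multiset $X$ with probability at most $2/n$, because the sampling weights differ by a factor of at most two. It therefore lands in a light pair with probability at most $2/W$. The partition is bad unless all $h$ light pairs are hit, which has probability at most $2^k(2/W)^h=e^{-\Omega(h\log h)}$.

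A union bound over $2^{\sqrt k}$ iterations completes the proof.
\end{proof}

\begin{remark}
Case 1 uses only that unanimous attributes are never overruled. It therefore also covers exponents $t>0$ that are tuned separately for each cluster and each iteration. Note too that the dataset already has many constant attributes, and that the reseeding rule of Algorithm~\ref{alg} is among the permitted conventions. So adding these two features to a fixed family does not help.
\end{remark}

\section{Theoretical Performance of \ZM\ on Arbitrary Datasets}\label{sec:upper}

In this section we prove that a round of \ZM\ contracts the expected cost, unless the cost is already within a constant factor of the optimum.

\begin{theorem}\label{thm:main}
For every dataset and every choice of $k$ input centers, one round of \ZM\ satisfies $\E[\Phi']\le2\Phi$. If $\Phi\ge\eps^{-3}\OPT$, then $\E[\Phi']\le(1-2\eps)\Phi$. Consequently, from any seeds of cost $\Phi_0$, the cost after $r$ rounds satisfies
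\[
\E[\Phi_r]\le(1-2\eps)^r\,\Phi_0+\eps^{-4}\OPT .
\]
\end{theorem}

We condition throughout on lines 1 and 2. Since modes are optimal centers, $\sum_i\cost(P_i,c_i)\le\Phi$. Let $P(x)$ be the index with $x\in P_{P(x)}$.

Fix optimal centers $o_1,\dots,o_k$ and their clusters $O_1,\dots,O_k$, some of which may be empty. For $x\in O_j$, write $o(x)=o_j$ and $a(x)=d(x,o_j)$. Let $\OPT_j=\sum_{x\in O_j}a(x)$. For any point $y$ of the space, let $\sigma(y)$ be the active index minimizing $d(y,c_i)+\pi_i$, with ties broken as in the algorithm. Thus $Q_i=\{x\in X:\sigma(x)=i\}$.

The \emph{owner} $i(j)$ of $j$ is the value of $\sigma(o_j)$ when all handicaps are zero. We call $j$ \emph{single} if its owner owns nothing else, and \emph{shared} otherwise. An index $i\in[k]$ that owns nothing is \emph{lonely}; this includes the inactive indices. Let $b$ be the number of lonely indices. If $b'$ indices own two or more optimal centers, then the number of shared $j$ equals $b+b'$ and is at least $2b'$. Hence at most $2b$ of the $j$ are shared.

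Let $E_j$ be the event that $\sigma(o_j)$ would differ from $i(j)$ if all handicaps other than $\pi_{i(j)}$ were set to zero. This event depends only on $\pi_{i(j)}$, is increasing in it, and implies that $i(j)$ is hot. If $E_j$ fails, then $\sigma(o_j)=i(j)$, since the other handicaps only help $i(j)$.

An index is \emph{at risk} if it is lonely and hot, or if it owns a single $j$ and $E_j$ occurs. These events are independent for different indices. The expected number of indices at risk is
\[
S=fb+N,\qquad\text{where}\quad N=\sum_{j\text{ single}}\Pr[E_j].
\]
By the bound on the number of shared $j$,
\begin{equation}\label{eq:Ej}
\sum_j\Pr[E_j]\le N+2fb\le2S .
\end{equation}

\subsection{The Cost of the Noise}

Say that $i$ \emph{separates} $x$ if exactly one of $\sigma(x)$ and $\sigma(o(x))$ equals $i$. Let $\Delta_i$ be the number of data points that $i$ separates. Index $i$ is \emph{blurred} if it is hot and $\Delta_i>\eps m_i/4$. It has an \emph{arrival} if $\sigma(o_j)=i$ for some $j$ with $i(j)\ne i$.

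\begin{lemma}\label{lem:sep}
The following hold for every setting.
\begin{enumerate}
\item[(i)] $\Pr[i\text{ is hot and separates }x]\le4f\,a(x)\,m_i/T$.
\item[(ii)] The expected number of blurred indices is at most $u:=2\,\OPT/(\eps T)$.
\item[(iii)] The expected number of hot indices with an arrival is at most $2S/19$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that at least two indices are active, and we need only consider active $i$. For every integer $v\ge0$ we have $\sum_{\ell\ge0}\binom{\ell}{v}2^{-\ell}=2$. Given that $i$ is hot and given $T_i$, the variable $\ell_i$ is uniform on at least $T/m_i$ values. Therefore
\begin{equation}\label{eq:pmf}
\Pr[i\text{ is hot and }\pi_i=v]\le2f\,m_i/T .
\end{equation}
Define
\[
\tau_i(y)=\min_{l\ne i\text{ active}}\big(d(y,c_l)+\pi_l-\one[l<i]\big)-d(y,c_i).
\]
Then $\sigma(y)=i$ if and only if $\pi_i\le\tau_i(y)$. Moreover, $\tau_i(y)$ is independent of the random choices made for $i$. If $\tau_i(y)\ge0$ and $i$ is cold, then $\sigma(y)=i$. Hence
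\begin{equation}\label{eq:comp}
\Pr[\tau_i(y)\ge0]\le\frac{\Pr[\sigma(y)=i]}{1-f}.
\end{equation}

By the triangle inequality, $|\tau_i(x)-\tau_i(o(x))|\le2a(x)$. So, given the other handicaps, at most $2a(x)$ integer values of $\pi_i$ make $i$ separate $x$. With \eqref{eq:pmf}, this proves (i).

No nonnegative value of $\pi_i$ separates $x$ unless $\tau_i(x)\ge0$ or $\tau_i(o(x))\ge0$. Using \eqref{eq:comp}, we get
\[
\E\sum_{i\text{ hot, active}}\frac{\Delta_i}{m_i}
\le\sum_x\frac{4f\,a(x)}{T}\sum_i\Big(\Pr[\tau_i(x)\ge0]+\Pr[\tau_i(o(x))\ge0]\Big)
\le\frac{8f\,\OPT}{(1-f)T}\le\frac{\OPT}{2T}.
\]
Each blurred index contributes more than $\eps/4$ to the sum on the left, which proves (ii).

Finally,
\[
\Pr[i\text{ is hot and }\sigma(o_j)=i]\le f\Pr[\tau_i(o_j)\ge0]\le\tfrac1{19}\Pr[\sigma(o_j)=i].
\]
The sum over $i\ne i(j)$ is at most $\Pr[E_j]/19$. Now (iii) follows from \eqref{eq:Ej}.
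\end{proof}

The obvious bound on the cost added by the noise is $2kT$. The next lemma replaces $k$ by $S$.

\begin{lemma}\label{lem:heat}
For every setting, $\E[M]\le\Phi+3\,\OPT+5TS$.
\end{lemma}

\begin{proof}
Fix $j$ and put $i=i(j)$. Let $M_j=\sum_{x\in O_j}d(x,c_{\sigma(x)})$ and $\phi_j=\sum_{x\in O_j}d(x,c_{P(x)})$. Note that $\sum_j\phi_j\le\Phi$.

Suppose that $E_j$ fails, so that $\sigma(o_j)=i$. For $x\in O_j$, we have
\[
d(x,c_i)\le a(x)+d(o_j,c_{P(x)})\le2a(x)+d(x,c_{P(x)}).
\]
If $\sigma(x)\ne i$, then $i$ separates $x$ and $d(x,c_{\sigma(x)})\le d(x,c_i)+\pi_i$. Hence
\[
M_j\le\phi_j+2\,\OPT_j+\sum_{x\in O_j}\pi_i\,\one[i\text{ separates }x].
\]
We have $\pi_i\le2T/m_i$, and $\pi_i=0$ unless $i$ is hot. By Lemma~\ref{lem:sep}(i), the last sum has unconditional expectation at most $8f\,\OPT_j\le\OPT_j$.

Suppose instead that $E_j$ occurs. Let $V=\min_l\big(d(o_j,c_l)+\pi_l\big)$. Every $x\in O_j$ satisfies $d(x,c_{\sigma(x)})\le a(x)+V$. List the active indices by increasing distance from $o_j$, starting with $i$. Let $H_j$ be the length of the initial run of hot indices in this list. If $l$ is in the run, then $V\le d(o_j,c_l)+2T/m_l$. If $l$ is not in the run, then some cold center is at least as close to $o_j$ as $c_l$, so $V\le d(o_j,c_l)$. Apply this with $l=P(x)$ for each $x\in O_j$. An index $l$ is used at most $m_l$ times, so
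\[
M_j\le\phi_j+2\,\OPT_j+2TH_j .
\]
Since $E_j$ depends only on the first index of the list,
\[
\E[H_j\one_{E_j}]\le\Pr[E_j]\,(1+f+f^2+\cdots)=\tfrac{20}{19}\Pr[E_j].
\]
Summing over $j$ and using \eqref{eq:Ej} gives $\E[M]\le\Phi+3\,\OPT+\frac{80}{19}TS$.
\end{proof}

The algorithm does not know $S$. Nevertheless, its rule always chooses a temperature that is high enough.

\begin{lemma}\label{lem:temp}
If $\OPT\le\eps^3\Phi$ and $\cost(X,C)>2\Phi/3$, then the chosen setting satisfies $T(S+1)\ge\eps\Phi$. In particular, $u\le2\eps(S+1)$.
\end{lemma}

\begin{proof}
Whether an index is at risk depends only on its own random choices. Therefore
\[
S(T,\theta)=(1-\theta)\,S(T,0)+\theta\,S(2T,0).
\]
Handicaps are stochastically increasing in $T$, so $0\le S(T,0)\le S(2T,0)\le k$. It follows that $F=T(S+1)$ is nondecreasing along $\HH$.

We claim that $F$ at most doubles from one setting to the next. Moving from $\theta=0$ to the smallest positive $\theta$, which is at most $1/k$, adds at most $1$ to $S$. Doubling $\theta$ at most doubles $S$. Moving from $(T,1)$ to $(2T,0)$ leaves $S$ unchanged and doubles $T$. This proves the claim.

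The hypotheses imply $1\le\Phi\le nd$. The first setting has $F\le\frac{\eps}{2k}(k+1)\le\eps\Phi$, and the last has $F\ge nd/2\ge\eps\Phi$. So some setting has $\eps\Phi\le F\le2\eps\Phi$. By Lemma~\ref{lem:heat}, this setting satisfies $\E[M]\le(1+3\eps^3+10\eps)\Phi\le(1+11\eps)\Phi$. The algorithm chooses it or a later one, so the chosen setting has $F\ge\eps\Phi$. Finally, $u\le2\eps^2\Phi/T\le2\eps(S+1)$.
\end{proof}

\subsection{The Benefit of the Noise}

Let $s$ be the number of indices that collapse. Let
\[
G=\sum_{i\text{ survives}}\Big(\cost(Q_i,c_i)-\min_c\cost(Q_i,c)\Big)\ge0
\]
be the amount saved by moving each surviving center to a mode of its new cluster. Put $\gamma_j=|O_j|\,d(o_j,C)$. We show that, with constant probability, either this saving is large or enough centers are freed to repair a constant fraction of the cost.

\begin{lemma}\label{lem:benefit}
Suppose that $\OPT\le\eps^3\Phi$ and $\cost(X,C)>2\Phi/3$. With probability at least $1/1500$ over the handicaps, either $G\ge\Phi/1500$, or there is a set $B\subseteq[k]$ with
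\begin{equation}\label{eq:B}
|B|\le400s\qquad\text{and}\qquad\sum_{j\in B}\gamma_j\ge\Phi/640 .
\end{equation}
\end{lemma}

\begin{proof}
By the triangle inequality, $\sum_j\gamma_j\ge\cost(X,C)-\OPT\ge\Phi/2$. Let $I_j$ be the event that $i(j)$ is hot and not blurred, and that $\{j':\sigma(o_{j'})=i(j)\}=\{j\}$. Call $j$ \emph{safe} if $\Pr[I_j]\ge f/2$. Let $U$ be the set of unsafe $j$. This set is not random.

If $j$ is single and $i(j)$ is hot, then $I_j$ holds unless $E_j$ occurs, $i(j)$ has an arrival, or $i(j)$ is blurred. So an unsafe single $j$ satisfies
\[
\Pr[E_j]+\Pr[i(j)\text{ is hot and has an arrival}]+\Pr[i(j)\text{ is blurred}]>f/2=1/40 .
\]
Distinct single $j$ have distinct owners. Summing over them, adding the shared $j$, and using Lemmas~\ref{lem:sep} and~\ref{lem:temp}, we obtain
\begin{equation}\label{eq:U}
|U|\le2b+40\big(N+2S/19+u\big)\le45S+40u\le46S+\tfrac12 .
\end{equation}
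We distinguish two cases according to where the cost lies.

\medskip\noindent
Case 1: $\sum_{j\in U}\gamma_j\ge\Phi/4$.

Since $U$ is nonempty, \eqref{eq:U} gives $S\ge1/92$ and $|U|\le92S$. It follows that $u\le2\eps(S+1)\le S/4$. Let $Y$ be the number of indices at risk, and let $Y'\le\min(Y,s)$ be the number of those that collapse.

If $i$ is hot, is not blurred, and receives no optimal center under $\sigma$, then $|Q_i|=\Delta_i\le\eps m_i/4$, so $i$ collapses. Hence an index at risk can survive in only three ways: it is blurred, it has an arrival, or it keeps its single $o_j$ although $E_j$ occurs. The third requires the second closest center to $o_j$ (with ties broken by index) to be hot. That has probability $f$, independently of $E_j$. Therefore
\[
\E[Y']\ge S-u-2S/19-fN\ge S/2 .
\]
Since $Y$ is a sum of independent indicators with mean $S$, we have $\E[Y^2]\le S+S^2$. By the Cauchy--Schwarz inequality,
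\[
S/4\le\E\big[Y'\,\one[Y'\ge S/4]\big]\le\sqrt{(S+S^2)\Pr[Y'\ge S/4]} .
\]
Thus $s\ge S/4\ge|U|/400$ with probability at least $\frac{S}{16(1+S)}\ge\frac1{1500}$. On this event, $B=U$ satisfies \eqref{eq:B}.

\medskip\noindent
Case 2: $\Gamma:=\sum_{j\notin U}\gamma_j\ge\Phi/4$.

The variable $Z=\sum_{j\notin U}\gamma_j\one_{I_j}$ lies in $[0,\Gamma]$ and has mean at least $\Gamma/40$. So $Z\ge\Gamma/80\ge\Phi/320$ with probability at least $1/80$. Assume that this happens. The $j$ for which $I_j$ holds have distinct owners. Let $B$ consist of those whose owner collapses, and $B'$ of those whose owner survives. Then $|B|\le s$. So either $B$ satisfies \eqref{eq:B}, or $\sum_{j\in B'}\gamma_j\ge\Phi/640$.

In the second case, take $j\in B'$ and put $i=i(j)$. The points that $i$ separates are exactly those in the symmetric difference of $Q_i$ and $O_j$. Hence
\[
|Q_i\setminus O_j|+|O_j\setminus Q_i|\le\eps m_i/4<|Q_i|/4,
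\]
and so
\[
|Q_i\cap O_j|-|Q_i\setminus O_j|-\tfrac12|O_j|=\tfrac12\big(|Q_i|-3|Q_i\setminus O_j|-|O_j\setminus Q_i|\big)\ge0 .
\]
Moving the center from $c_i$ to $o_j$ saves at least $d(o_j,c_i)-2a(x)$ for each $x\in Q_i\cap O_j$. It loses at most $d(o_j,c_i)$ for each other point of $Q_i$. The net saving is at least $\gamma_j/2-2\,\OPT_j$. Summing over $B'$ gives $G\ge\Phi/1280-2\,\OPT\ge\Phi/1500$.
\end{proof}

\subsection{Soft Rounding and Reseeding}

The set $B$ is expensive before the centers move in line 6, whereas the reseeding takes place afterwards. The next lemma will show that $B$ stays expensive under soft rounding, unless $G$ is large. A \emph{mismatch} is a pair consisting of a point $x\in X$ and an attribute on which $x$ and $c_{\sigma(x)}$ differ. If $\sigma(x)$ survives, the mismatch is \emph{repaired} when $c'_{\sigma(x)}$ agrees with $x$ on that attribute. If $\sigma(x)$ collapses, the mismatch is never repaired.

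\begin{lemma}\label{lem:soft}
Fix the handicaps, and suppose that line 6 uses a finite exponent $t\ge2$.
\begin{enumerate}
\item[(i)] For each surviving $i$, we have $\E[\cost(Q_i,c_i')]\le(1+1/t)\min_c\cost(Q_i,c)$.
\item[(ii)] At most $tG$ mismatches have probability more than $4/5$ of being repaired.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a surviving $i$ and an attribute. Let $\mathbf x$ be its frequency vector in $Q_i$, let $z^*$ be a most frequent symbol, and put $r_z=x_z/x_{z^*}$. Per point, a mode costs $1-x_{z^*}$ on this attribute. Since $\rho_t(\mathbf x)_z\le r_z^t$, the expected excess of soft rounding is
\[
\sum_z\rho_t(\mathbf x)_z\,(x_{z^*}-x_z)\le\sum_{z\ne z^*}x_z\,r_z^{t-1}(1-r_z)\le\frac{1-x_{z^*}}{t}.
\]
Here we used that $r^{t-1}(1-r)\le1/t$ on $[0,1]$. Summing over the attributes proves (i).

For (ii), let $z_0$ be the symbol of $c_i$, and consider a mismatch whose point has symbol $z\ne z_0$. If some symbol other than $z$ has frequency at least $(1-1/t)x_z$, then
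\[
\rho_t(\mathbf x)_z\le\frac{1}{1+(1-1/t)^t}\le\frac45 .
\]
So a repair probability above $4/5$ requires $z=z^*$ and $x_{z_0}<(1-1/t)x_{z^*}$. The number of such mismatches is then $|Q_i|\,x_{z^*}\le t\,|Q_i|(x_{z^*}-x_{z_0})$. This is $t$ times the contribution of this cluster and attribute to $G$.
\end{proof}

To track the cost after line 6, we give each $x\in Q_i$ the \emph{charge}
\[
\lambda(x)=\begin{cases}d(x,c_i')&\text{if $i$ survives,}\\ d(x,c_i)+d(c_i,C')&\text{if $i$ collapses.}\end{cases}
\]
Then $d(x,C')\le\lambda(x)$. Put $L=\sum_{x\in X}\lambda(x)$ and $L_B=\sum_{j\in B}\sum_{x\in O_j}\lambda(x)$. Since $\Phi'\le\cost(X,C')\le L$, the quantity $R=L-\Phi'$ is nonnegative.

\begin{lemma}\label{lem:charge}
We have $\E[L]\le\E[M]-\E[G]+24\eps\Phi$. Moreover, $\E[L\mid t]\le2\Phi$ for both values of $t$.
\end{lemma}

\begin{proof}
Let $L_0$ be the total charge without the terms $d(c_i,C')$. If an active index $i$ collapses, then
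\[
|Q_i|\,d(c_i,C')\le\eps\,m_i\,d(c_i,C')\le\eps\sum_{y\in P_i}\big(d(y,c_i)+\lambda(y)\big).
\]
Summing over $i$ gives $L\le L_0+\eps(\Phi+L)$, that is, $L\le L_0+\frac{\eps}{1-\eps}(L_0+\Phi)$.

The exponent $t$ is independent of the handicaps. By Lemma~\ref{lem:soft}(i),
\[
\E[L_0\mid t]\le\E[M]-\E[G]+\E[M]/t .
\]
The chosen setting always has $\E[M]\le(1+11\eps)\Phi$, so the right side is at most $3\Phi/2$. Hence $\E[L\mid t]\le\E[L_0\mid t]+4\eps\Phi\le2\Phi$. For the first claim, average over $t$ and note that $p\,\E[M]/t_0\le20\eps\Phi$.
\end{proof}

\begin{lemma}\label{lem:reseed}
Condition on lines 1--6. Suppose that $B\subseteq[k]$ satisfies $|B|\le400s$ and $A:=L_B-4\,\OPT>0$. Then $\E[R]\ge A^2/(12800\,L)$.
\end{lemma}

\begin{proof}
Let $\Psi=\cost(X,C')$ and $\Psi_j=\cost(O_j,C')$. Note that $A\le L$. If $L-\Psi\ge A/2$, then $R\ge A/2$ and we are done. So assume that $L-\Psi<A/2$, and put $y_j=\max(\Psi_j-4\,\OPT_j,0)$. The clusters outside $B$ have total cost at most $L-L_B$. Therefore
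\[
\sum_{j\in B}y_j\ge\Psi-(L-L_B)-4\,\OPT\ge A/2 .
\]
Call $j\in B$ \emph{large} if $y_j\ge A/(4|B|)$. The $y_j$ with $j$ large sum to at least $A/4$. For large $j$, the probability that one of the $s$ samples lands in $O_j$ is at least
\[
1-e^{-s\Psi_j/\Psi}\ge1-e^{-A/(1600L)}\ge\frac{A}{3200\,L}.
\]

Given this event, the first such sample is $x\in O_j$ with probability $d(x,C')/\Psi_j$. We now argue as in \cite{AV07}. Averaging the triangle inequality over $O_j$ gives $d(x,C')\le(\Psi_j+\cost(O_j,x))/|O_j|$. So the expected cost of $O_j$ after reseeding is at most
\[
\sum_{x\in O_j}\frac{\Psi_j+\cost(O_j,x)}{|O_j|\,\Psi_j}\,\min\big(\Psi_j,\cost(O_j,x)\big)
\le\frac{2}{|O_j|}\sum_{x\in O_j}\cost(O_j,x)\le4\,\OPT_j .
\]
Thus the cost of $O_j$ falls by at least $y_j$ in conditional expectation. Adding centers increases no cost, so $\E[R]\ge\frac A4\cdot\frac{A}{3200L}$.
\end{proof}

\subsection{Convergence}

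\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:charge}, we always have $\E[\Phi']\le\E[L]\le2\Phi$. Now assume that $\OPT\le\eps^3\Phi$. If $\cost(X,C)\le2\Phi/3$, then $M\le2\Phi/3$, and the same lemma gives $\E[\Phi']\le3\Phi/4$. So assume that $\cost(X,C)>2\Phi/3$. By Lemma~\ref{lem:charge} and the choice of the setting,
\[
\E[\Phi']=\E[L]-\E[R]\le(1+35\eps)\Phi-\E[G]-\E[R].
\]
It suffices to show that $\E[G]+\E[R]\ge100\eps\Phi$. We distinguish two cases.

\medskip\noindent
Case 1: $\Pr[G\ge\Phi/(2000\,t_0)]\ge1/3000$.

Then $\E[G]\ge\Phi/(6\cdot10^6\,t_0)\ge100\eps\Phi$.

\medskip\noindent
Case 2: $\Pr[G\ge\Phi/(2000\,t_0)]<1/3000$.

By Lemma~\ref{lem:benefit}, with probability at least $1/3000$ we have $G<\Phi/(2000\,t_0)$ and some set $B$ satisfies \eqref{eq:B}. Fix such handicaps and such a set $B$, and condition on $t=t_0$.

Every $x\in O_j$ has $d(x,c_{\sigma(x)})\ge d(o_j,C)-a(x)$. So the points of $\bigcup_{j\in B}O_j$ have at least $\Phi/640-\OPT\ge\Phi/1000$ mismatches. By Lemma~\ref{lem:soft}(ii), at least $\Phi/2000$ of them remain unrepaired with probability at least $1/5$ each. The fraction of these that remain unrepaired lies in $[0,1]$ and has mean at least $1/5$. It is therefore at least $1/10$ with probability at least $1/9$. The charge of a point is at least the number of its unrepaired mismatches. So on this event, $L_B\ge\Phi/20000$ and $L_B-4\,\OPT\ge\Phi/40000$.

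Now condition only on $t=t_0$. All of the above happens with probability at least $1/27000$. By Lemma~\ref{lem:charge} and Markov's inequality, $L>108000\,\Phi$ has probability at most $1/54000$. Since $R\ge0$, Lemma~\ref{lem:reseed} gives
\[
\E[R\mid t=t_0]\ge\frac1{54000}\cdot\frac{(\Phi/40000)^2}{12800\cdot108000\,\Phi}=:\beta\,\Phi .
\]
The constant $\beta>0$ does not depend on $t_0$, and we take $t_0\ge10/\beta$. Then $\E[R]\ge p\beta\Phi\ge100\eps\Phi$.

\medskip
The two bounds of the theorem together give $\E[\Phi']\le(1-2\eps)\Phi+2\eps^{-3}\OPT$ for all input centers. Iterating this inequality gives the bound on $\E[\Phi_r]$.
\end{proof}

The last two parts of the following corollary avoid computing $\E[M]$. Without that computation, a round takes $O(ndk)$ time, as an iteration of $k$-modes does. We read $\log\log k$ as at least $1$.

\begin{corollary}\label{cor:main}
Suppose that $\OPT>0$.
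\begin{enumerate}
\item[(i)] \ZM\ has expected cost $O(\OPT)$ after $O(\log nd)$ rounds from any seeds, and after $O(\log\log k)$ rounds from $D^1$ seeds. The same holds after every later round.
\item[(ii)] Suppose that the setting of each round is instead drawn uniformly from $\HH$. Then the best of $(\log nd)^{O(\log\log k)}=(nd)^{o(1)}$ independent runs, each of $O(\log\log k)$ rounds from $D^1$ seeds, has cost $O(\OPT)$ with probability at least $0.99$.
\item[(iii)] Suppose that the settings are drawn uniformly and that any round that increases the cost is undone. Then $O(\log^2(nd)\log k)$ rounds from any seeds give expected cost $O(\OPT)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Any seeds have $\Phi_0\le nd\le nd\cdot\OPT$. For $D^1$ seeds we use the theorem of Arthur and Vassilvitskii \cite{AV07}: in Euclidean space, the expected $k$-means cost of $k$-means++ seeds is at most $8(\ln k+2)$ times the optimum. Under one-hot encoding, squared Euclidean distance is twice the Hamming distance. So $D^1$ seeds satisfy $\E[\Phi_0]\le8(\ln k+2)\OPT$. Part (i) now follows from Theorem~\ref{thm:main}.

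For (ii), take $r=O(\log\log k)$ as in (i). Whatever the history, a uniformly random setting agrees with the rule of Section~\ref{sec:alg} with probability exactly $1/|\HH|$. So all $r$ settings agree with it with probability $|\HH|^{-r}$, and given this event the run is distributed as in (i). By Markov's inequality, a run has cost $O(\OPT)$ with probability at least $|\HH|^{-r}/2$. Hence $10\,|\HH|^r$ runs suffice.

For (iii), the cost never increases. While $\Phi\ge\eps^{-3}\OPT$, the expected cost after a round is at most $(1-2\eps/|\HH|)\Phi$. Hence $O(|\HH|\log nd)$ rounds suffice.
\end{proof}

\begin{remark}
If $\OPT=0$, then Theorem~\ref{thm:main} shows that the cost is zero after $O(\log nd)$ rounds with probability at least $1-1/(nd)$, since costs are integers. We have not tried to optimize the constants. The proof works with $t_0=10^{25}$, so its approximation ratio has no numerical significance.
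\end{remark}

\section{Conclusion}

We have shown that no fixed family of rounding functions makes \SM\ a constant-factor approximation, which answers a question of \cite{GKP22}. We have also shown that size-aware rounding, with the reseeding of collapsed clusters, reaches a constant factor from any seeds in logarithmically many iterations. Several questions remain. One is whether a fixed cooling schedule gives the guarantee of Theorem~\ref{thm:main} in a single run. Another is whether it suffices to reseed empty clusters only, and to place the noise on the original attributes. Finally, it would be useful to obtain a small constant, and to prove an analogue for the $k$-means objective, for which our proof of Lemma~\ref{lem:sep} fails because squared distances do not satisfy the triangle inequality.

\end{document}
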